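# MINIMAX RATES FOR NONCONVEX LEARNING UNDER COUPLING CONSTRAINTS OVER DIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nodes of a directed network jointly minimize a sum of smooth nonconvex stochastic objectives whose variables are tied by one affine constraint. The best guarantee we know for this problem, that of DiSPART, grows polynomially with the Perron imbalance of the network and has no accompanying lower bound. We determine the minimax rate. After $K$ rounds, a warm-started accelerated projection method has expected squared KKT residual of order $\sigma\sqrt{L\Delta/K}+\sigma^2/K+\kappa_A\tau L\Delta/K$, plus an exponentially small transient. Here $\kappa_A$ is the condition number of the constraint, and $\tau$ is a mixing time that is logarithmic in the imbalance. All constants are universal, and the constraint violation decays exponentially even with noisy gradients. We prove matching lower bounds for all randomized algorithms, with no span condition and no limit on message size. The leading term improves further when the noise is mostly normal to the feasible set, or when the samples are mean-squared smooth.

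## 1 INTRODUCTION

In vertical federated learning and in resource allocation, each participant owns a different block of variables, and the blocks must jointly satisfy a linear relation. This leads to the problem

$$
\min_{x_1,\dots,x_n} f(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=b, \tag{1}
$$

where $f_i(x_i)=\mathbb E[\phi_i(x_i;\xi_i)]$ is smooth and possibly nonconvex, and $A_i\in\mathbb R^{m\times d_i}$ is held by node $i$.

Anonymous (2026) studied (1) with stochastic gradients and column-stochastic communication. Their main theorem bounds the average expected squared KKT residual of DiSPART by

$$
M_K\le C\left[\sigma\sqrt{\frac{D_0}{K}}+\frac{D_0}{K}+\frac{D_0(1+\kappa_\pi\Gamma_A)\beta_\pi}{K(1-\beta_\pi)}+\frac{C_{\rm tr}}{K}\Big(1+\frac{\kappa_\pi^2\beta_\pi^2}{1-\beta_\pi^2}\Big)\right]. \tag{2}
$$

The constant $C$ depends on the objective and coupling scales, $D_0$ and $C_{\rm tr}$ measure initial errors, and $\Gamma_A\ge n\max_i\|A_i\|^2$. The imbalance $\kappa_\pi$ can be exponential in $n$ while the spectral gap $1-\beta_\pi$ stays constant (Liang et al., 2025). We ask which of these costs belong to the problem itself.

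Table 1 lists the closest results. Liang et al. (2025) settle the consensus problem on directed networks up to logarithmic factors. For coupled constraints, optimal methods are known for convex objectives on undirected networks (Yarmoshik et al., 2025; 2026; Obzherin et al., 2026). In the centralized nonconvex problem, inexact projection comes within a factor $\log(1/\varepsilon)$ of the lower bound of Sun & Hong (2019), as noted by Liu et al. (2025). The lower bounds in these works concern span-restricted algorithms.

**Table 1: Settings and guarantees of the closest results.**

| Work | NC | SG | GC | UN | Constraint and network factor | Lower bound |
|---|---|---|---|---|---|---|
| Liang et al. (2025) | ✓ | ✓ | – | ✓ | $\widetilde O\big(\frac{1+\ln\kappa_\pi}{1-\beta_\pi}\big)$ | span methods |
| Yarmoshik et al. (2025) | – | – | ✓ | – | $\kappa_A\sqrt{h\kappa_W}$ | span methods |
| DiSPART (Anonymous, 2026) | ✓ | ✓ | ✓ | ✓ | $C\big(1+\frac{(1+\kappa_\pi\Gamma_A)\beta_\pi}{1-\beta_\pi}\big)$ | none |
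| **This paper** | ✓ | ✓ | ✓ | ✓ | $\kappa_A\frac{\ln(2h\kappa_\pi)}{1-\beta_\pi}$ | all randomized methods |

*Notes.* NC: nonconvex; SG: stochastic gradients; GC: general coupling; UN: unbalanced directed network. The quantities $\kappa_A$ and $h\in[1,n]$ are defined in Section 2, and $\kappa_W$ is the condition number of a symmetric gossip matrix.

Our method builds on mini-batch projected gradient steps (Ghadimi et al., 2016), push–sum (Kempe et al., 2003) with repeated gossip (Liang et al., 2025), and accelerated gradient tracking (Ye et al., 2023; Li & Lin, 2024). Warm starts are a known way to remove inner-loop logarithms (Lin et al., 2018). The main new step is a seminorm in which the distributed projection contracts at the accelerated rate and its fixed point is 2-Lipschitz in the input. Gossip therefore needs an accuracy that depends on neither $\kappa_A$ nor $K$.

**Contributions.**

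- **Upper bound.** Under the assumptions and per-round cost of DiSPART, we replace $\kappa_\pi\Gamma_A$ by a logarithm and $C$ by a universal constant, with the conditioning entering through one explicit factor $\kappa_A$. The transient and the constraint violation become exponentially small (Theorem 1).
- **Lower bound.** On every strongly connected digraph, every randomized algorithm pays the product of the constraint condition number and the diameter (Theorem 2).
- **Optimality.** The bounds match up to universal constants in gradient calls, matrix products and communication (Corollaries 2 and 3).

## 2 PROBLEM SETUP

**Notation.** We follow Anonymous (2026). Let $A=[A_1,\dots,A_n]$, $\mathcal A=\operatorname{blkdiag}(A_i)$, $A_0=\|A\|$, $A_{\max}=\max_i\|A_i\|$ and $\sigma_A=\sigma_{\min}(A)$. Node $i$ holds $b_i$, where $\sum_ib_i=b$, and $\mathbf b=\operatorname{col}(b_i)$. Put

$$
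\kappa_A:=A_0/\sigma_A,\qquad h:=nA_{\max}^2/A_0^2\in[1,n].
$$

Let $\operatorname{proj}$ be the Euclidean projection onto $\mathcal X=\{x:Ax=b\}$, and let $P$ be the orthogonal projector onto $\ker A$. For $u\in(\mathbb R^m)^n$, write $\bar u=\frac1n\sum_iu_i$ and $u_\perp=u-\mathbf 1\otimes\bar u$. Matrices of size $n\times n$, such as $J=\mathbf 1\mathbf 1^\top/n$, act blockwise. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants.

**Communication topology.** The digraph $\mathcal G$ is strongly connected and has diameter $D$. Its mixing matrix $W$ has normalized right Perron vector $\pi$. With $\Pi=\operatorname{diag}(\pi)$,

$$
\kappa_\pi:=\pi_{\max}/\pi_{\min},\qquad\beta_\pi:=\|\Pi^{-1/2}(W-\pi\mathbf 1^\top)\Pi^{1/2}\|.
$$

The following four assumptions are those behind (2).

**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2 (Constraint regularity).** *$A$ has full row rank and $f_*:=\inf_{\mathcal X}f>-\infty$.*

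The starting point $x^{\rm in}$ may be infeasible. Fix $\Delta>0$ with $f(\operatorname{proj}x^{\rm in})-f_*\le\Delta$, and collect the other initial errors in

$$
E_0:=\|\nabla f(x^{\rm in})\|^2+L^2\operatorname{dist}(x^{\rm in},\mathcal X)^2+L^2\|(\mathcal Ax^{\rm in}-\mathbf b)_\perp\|^2/A_{\max}^2 .
$$

**Assumption 3 (Network mixing).** *$W$ is nonnegative and column-stochastic, $\pi>0$, and $\beta_\pi<1$.*

**Assumption 4 (Stochastic oracle).** *Given the past, the error $e_i$ of a fresh stochastic gradient at node $i$ has mean zero and second moment at most $\sigma_i^2$.*

Write $\sigma^2=\sum_i\sigma_i^2$. Let $\sigma_\parallel\in(0,\sigma]$ be any number such that, given the past, $\mathbb E\|P\operatorname{col}(e_i)\|^2\le\sigma_\parallel^2$, and put $\ell=1+\ln(\sigma/\sigma_\parallel)$. The choice $\sigma_\parallel=\sigma$, $\ell=1$ is always allowed, and we also use it when $\sigma=0$.

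## 3 THE DIWAP ALGORITHM

The Directed Warm-started Accelerated Projection method (DiWAP) alternates mini-batch gradient steps with approximate projections. The projections use an averaging operator that preserves both consensus and sums exactly. Define

$$
t=\Big\lceil\frac{\ln(120h\kappa_\pi^2)}{\ln(1/\beta_\pi)}\Big\rceil,\qquad Q=\operatorname{diag}(W^t\mathbf 1)^{-1}W^t,\qquad M=Q+W^t(I-Q), \tag{3}
$$

with $t=1$ if $\beta_\pi=0$. Applying $Q$ is ordinary push–sum. The second term of $M$ redistributes the mass lost in the normalization. One application of $M$ takes $2t$ exchanges through $W$.

**Algorithm 1: DiWAP**

The nodes keep a state $S=(\lambda,z,c)$ of three vectors in $(\mathbb R^m)^n$. It starts at zero and is never reset. Let $\theta=1/(3\kappa_A)$. The routine $\mathrm{Project}(y,N)$ repeats the following step $N$ times and returns $y-\mathcal A^\top\lambda$:

$$
\begin{aligned}
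w&=(\lambda+z)/(1+\theta), & a&=n\big(\mathbf b-\mathcal A(y-\mathcal A^\top w)\big), & s&=M(a+c),\\
\lambda^+&=Mw-s/(4A_0^2), & z^+&=\lambda^+-(1-\theta)\lambda, & c^+&=s-a .
\end{aligned} \tag{4}
$$

Given positive integers $T$, $B\le B_0$ and $N\le N_0$:

1. Draw a common index $\hat\jmath$ uniformly from $\{1,\dots,T\}$ before the run.
2. Set $x^0=\mathrm{Project}(x^{\rm in},N_0)$.
3. For $j=0,\dots,\hat\jmath$, let $g^j$ be the mean of $B$ fresh stochastic gradients at $x^j$, and set $x^{j+1}=\mathrm{Project}(x^j-g^j/L,N)$. In epochs $j=0$ and $j=\hat\jmath$, use $(B_0,N_0)$ in place of $(B,N)$.
4. Return $\hat x=x^{\hat\jmath+1}$ and $\hat\lambda=L\bar\lambda$.

Step (4) is Nesterov's method on the dual of the projection problem, with $c$ correcting each local residual toward the global one. As in Anonymous (2026), the reported multiplier is built from a network average.

In one *round*, a node uses at most one stochastic gradient, one product with each of $A_i$ and $A_i^\top$, and one message of $2m+1$ numbers. This is the cost of one DiSPART iteration. All inner work counts toward $K$.

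## 4 CONVERGENCE GUARANTEES

**Convergence measure.** We use a squared KKT residual that does not depend on how the constraint is scaled:

$$
\mathcal R(x,\lambda):=\|\nabla f(x)+A^\top\lambda\|^2+L^2\operatorname{dist}(x,\mathcal X)^2 .
$$

The residual $R$ averaged in (2) has $\|Ax-b\|^2$ as its second term. The two are related by $\sigma_A\operatorname{dist}(x,\mathcal X)\le\|Ax-b\|\le A_0\operatorname{dist}(x,\mathcal X)$.

**Coupling effects.** The network and the block scales enter only through

$$
\tau:=1+\frac{\ln(2h\kappa_\pi)}{\ln(1/\beta_\pi)}\le1+\frac{\ln(2n\kappa_\pi)}{1-\beta_\pi},
$$

with $\tau=1$ if $\beta_\pi=0$.

**Theorem 1 (Convergence rate).** *Let Assumptions 1–4 hold and $K\ge4000\kappa_A\tau\ell$. Choose*

$$
N=\lceil27\kappa_A\ell\rceil,\quad N_0=\Big\lfloor\frac K{120\tau}\Big\rfloor,\quad B_0=\Big\lfloor\frac K8\Big\rfloor,\quad B=\min\Big\{B_0,\Big\lceil15\tau N+\sigma_\parallel\sqrt{\tfrac K{L\Delta}}\Big\rceil\Big\},\quad T=\Big\lfloor\frac K{8B}\Big\rfloor .
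$$

*Then DiWAP stops within $K$ rounds, and*

$$
\mathbb E\,\mathcal R(\hat x,\hat\lambda)\lesssim\underbrace{\sigma_\parallel\sqrt{\frac{L\Delta}K}+\frac{\sigma^2}K}_{\text{noise}}+\underbrace{\frac{\kappa_A\tau\ell L\Delta}K}_{\text{coupling and network}}+\underbrace{E_0\,e^{-K/(720\kappa_A\tau)}}_{\text{transient}}, \tag{5}
$$

$$
L^2\,\mathbb E\operatorname{dist}(\hat x,\mathcal X)^2\lesssim(L\Delta+E_0+\sigma^2)\,e^{-K/(720\kappa_A\tau)}. \tag{6}
$$

To compare with (2), take $\sigma_\parallel=\sigma$ and $\ell=1$. The noise term no longer involves the coupling scales or the initial errors $E_0$. Since $h\le\Gamma_A/A_0^2$, the network term is logarithmic in $\kappa_\pi\Gamma_A/A_0^2$. The transient of order $\kappa_\pi^2/K$ becomes exponentially small. So does the squared constraint violation, which (2) bounds only by $O(K^{-1/2})$. By (6), the bound (5) also holds for $R$, up to a further exponentially small term.

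A smaller $\sigma_\parallel$ improves the leading term. For consensus constraints with independent noise across nodes, $P=J$ and one may take $\sigma_\parallel^2=\sigma^2/n$. This gives the linear speedup in $n$, which (2) does not.

For lower bounds we allow a much larger class of methods. A *randomized algorithm with budgets $(K,K_f,K_A)$* runs for $K$ rounds. In each round, every node makes adaptive oracle calls and then sends arbitrary messages to its out-neighbors. Node $i$ knows $b_i$. Over the whole run it makes at most $K_f$ gradient calls and at most $K_A$ products with $A_i$ or $A_i^\top$, at arbitrary vectors. The nodes know the graph and all scalar parameters, and they share a random seed. The output is any measurable function of everything the nodes have seen.

**Theorem 2 (Lower bounds).** *Fix any strongly connected digraph with $n\ge2$, positive integer budgets, $L,\Delta,\sigma,E>0$ and $\kappa\ge1$. For each item below there is a distribution over instances satisfying Assumptions 1, 2 and 4, with $x^{\rm in}=0$, initial gap at most $\Delta$, $\kappa_A\le\kappa$ and $\sigma_A\ge L$, on which every randomized algorithm obeys the stated bound.*

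*(a) With exact gradients and $E_0\le2L\Delta$,*

$$
\mathbb E\mathcal R\gtrsim\frac{L\Delta}{1+\min\{K_f,\ K_A/\kappa,\ K/(\kappa D)\}}.
$$

*(b) With $E_0\le2L\Delta$, we have $\mathbb E\mathcal R\gtrsim\min\{L\Delta,\sigma\sqrt{L\Delta/K_f}\}$.*

*(c) If $\kappa\ge2$, then with $f=0$ and $E_0\le E$, we have $\mathbb E\mathcal R\gtrsim Ee^{-12K/(\kappa D)}$.*

Because $\sigma_A\ge L$, these bounds also hold for $R$. Part (b) is a direct embedding of a theorem of Arjevani et al. (2023). The new content is in (a) and (c).

The first corollary uses exactly the criterion of (2).

**Corollary 1 (Averaged residual).** *Put $D_1=L\Delta+E_0$, $N_0=N=\lceil27\kappa_A\rceil$ and $B_0=B=\lceil15\tau N+\sigma\sqrt{K/D_1}\rceil$. Run DiWAP without stopping, allotting $2B$ rounds to step 2 and to each epoch. In each round, report the pair $(x^{j+1},L\bar\lambda)$ of the last completed epoch, or $(x^{\rm in},0)$ if there is none. For every $K\ge1$, the average of $\mathbb ER$ over the first $K$ rounds satisfies*

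$$
M_K\lesssim\max\{1,A_0^2/L^2\}\Big[\sigma\sqrt{D_1/K}+\kappa_A\tau D_1/K\Big].
$$

**Corollary 2 (Separate resources).** *Let $E_0\le2L\Delta$ and $\varepsilon^2\le L\Delta$. With suitable parameters, DiWAP attains $\mathbb E\mathcal R\le\varepsilon^2$ using, per node,*

$$
O\Big(\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{L\Delta}{\varepsilon^2}\Big)\text{ gradients},\qquad O\Big(\frac{\kappa_AL\Delta}{\varepsilon^2}\Big)\text{ products},\qquad O\Big(\frac{\kappa_A\tau L\Delta}{\varepsilon^2}\Big)\text{ exchanges}.
$$

When $\varepsilon^2/(L\Delta)$ is below a universal constant, Theorem 2 shows that all three counts are necessary, with $D$ in place of $\tau$. The next result closes the gap between $D$ and $\tau$ in two ways.

**Corollary 3 (Minimax rate).** *Consider instances with $\kappa_A\le\kappa$ and $E_0\le2L\Delta$, and $K\ge\sigma^2/(L\Delta)$ rounds as defined in Section 3.*

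*(i) On every strongly connected digraph with $n\ge2$, if $K\ge4000\kappa D$, the minimax value of $\mathbb E\mathcal R$ is*

$$
\Theta\big(\sigma\sqrt{L\Delta/K}+\kappa DL\Delta/K\big).
$$

*DiWAP attains it when $M$ is replaced by exact averaging along spanning trees.*

*(ii) Let $\varkappa\ge4$ and $\beta\in[1/2,1)$. Suppose that $\bar\tau:=\ln(n\varkappa)/(1-\beta)\in[8,n]$, that $(1-\beta)^2n\varkappa\ge16$, and that $K\ge12000\kappa\bar\tau$. In the worst case over $n$-node networks with $\kappa_\pi\le\varkappa$ and $\beta_\pi\le\beta$, the minimax value is*

$$
\Theta\Big(\sigma\sqrt{\frac{L\Delta}K}+\frac{\kappa\ln(n\varkappa)\,L\Delta}{(1-\beta)K}\Big).
$$

*DiWAP attains it while communicating only through $W$.*

Sharma et al. (2026) obtain the rate $K^{-2/3}$ under mean-squared smoothness, for a shared variable on undirected networks. Recursive momentum (Cutkosky & Orabona, 2019) gives this rate for (1) on directed networks.

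**Corollary 4 (Mean-squared smoothness).** *In the setting of Theorem 1 with $\ell=1$, suppose also that each node draws i.i.d. samples with $\mathbb E\|\nabla\phi_i(u;\xi)-\nabla\phi_i(v;\xi)\|^2\le L^2\|u-v\|^2$. With the estimator and batch size given in Appendix E, $K$ rounds yield*

$$
\mathbb E\mathcal R\lesssim\Big(\frac{\sigma L\Delta}K\Big)^{2/3}+\frac{\sigma^2}K+\frac{\kappa_A\tau L\Delta}K+E_0e^{-K/(720\kappa_A\tau)}.
$$

Appendices A–C prove Theorem 1, Appendix D proves Theorem 2, and Appendix E proves the corollaries.

## 5 CONCLUSION

Affine coupling over a directed network leaves the worst-case sampling cost of nonconvex optimization unchanged. It multiplies the deterministic cost by the constraint condition number and by the time needed to cross the network. Polynomial dependence on the Perron imbalance is avoidable.

Our guarantees concern a new multi-loop method whose tuning uses the problem and network parameters. They do not show that DiSPART attains these rates. The lower bounds use high-dimensional instances, and we do not know whether the factor $\ell$ is needed when $\sigma_\parallel\ll\sigma$.

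## A THE AVERAGING OPERATOR

**Lemma 1.** *The matrix in (3) satisfies $M\mathbf 1=\mathbf 1$, $\mathbf 1^\top M=\mathbf 1^\top$ and $\|M-J\|\le1/(40h)$. A call $\mathrm{Project}(y,N)$ takes at most $15\tau N$ rounds.*

*Proof.* Nonnegativity gives $v:=W^t\mathbf 1\ge W^t\pi/\pi_{\max}\ge\mathbf 1/\kappa_\pi$, so $Q$ is well defined. The two identities follow from $Q\mathbf 1=\mathbf 1$ and $\mathbf 1^\top W^t=\mathbf 1^\top$.

Let $H=W^t-\pi\mathbf 1^\top=(W-\pi\mathbf 1^\top)^t$. Conjugating by $\Pi^{1/2}$ gives $\|H\|\le\sqrt{\kappa_\pi}\beta_\pi^t$ and $\|I-W^t\|\le2\sqrt{\kappa_\pi}$. Moreover,

$$
Q-J=\operatorname{diag}(v)^{-1}H(I-J),\qquad M-J=H(I-J)+(I-W^t)(Q-J).
$$

Hence $\|M-J\|\le3\kappa_\pi^2\beta_\pi^t\le1/(40h)$. Finally, $120h\kappa_\pi^2\le(2h\kappa_\pi)^7$ gives $t\le7\tau$, so a call takes $2tN+1\le15\tau N$ rounds. ∎

## B THE WARM-STARTED PROJECTION

Rescaling $f$ or $(A,\mathbf b)$ leaves the primal iterates unchanged. In Appendices B, C and E we therefore take $L=A_0=1$. Then $h=nA_{\max}^2$, $\sigma_A=3\theta$ and $\theta\le1/3$.

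By Lemma 1, step (4) preserves $\bar c=0$. For an input $y$, define $\lambda^*$ by $\operatorname{proj}y=y-A^\top\lambda^*$. Substitution shows that

$$
S^*(y)=\big(\mathbf 1\otimes\lambda^*,\ \theta\mathbf 1\otimes\lambda^*,\ n(\mathcal A\operatorname{proj}y-\mathbf b)\big)
$$

is a fixed point of (4), with $s=0$. For a triple $S=(\lambda,z,c)$ with $\bar c=0$, put $p=A^\top\bar\lambda$ and

$$
V_0=\|p\|^2+4\|\bar z\|^2,\quad\Lambda=A_{\max}\|\lambda_\perp\|,\quad Z=A_{\max}\|z_\perp\|,\quad Y=\frac{\|(c+n\mathcal Ap)_\perp\|}{nA_{\max}} .
$$

Let $V=V_0+72\Lambda^2+18Z^2+Y^2/2$ and $|S|=\sqrt{2V}$. This is a seminorm.

**Lemma 2.** *For all $y,y'$ and every state with $\bar c=0$:*

1. *One step with input $y$ gives $|S^+-S^*(y)|^2\le(1-\theta)|S-S^*(y)|^2$.*
2. *$|S^*(y)-S^*(y')|\le2\|y-y'\|$ and $|S^*(x^{\rm in})|^2\le3E_0$.*
3. *Both $\|y-\mathcal A^\top\lambda-\operatorname{proj}y\|$ and $\|\mathcal A^\top\lambda-A^\top\bar\lambda\|$ are at most $|S-S^*(y)|$.*

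*Proof.* For part 3, the two norms are at most $\|p\|+\Lambda$ and $\Lambda$, evaluated at $S-S^*(y)$.

For part 2, the triple $S^*(y)$ has

$$
p=y-\operatorname{proj}y,\qquad4\|\bar z\|^2\le\tfrac49\|p\|^2,\qquad\Lambda=Z=0,\qquad c+n\mathcal Ap=n(\mathcal Ay-\mathbf b).
$$

This gives the second claim. The same computation for $S^*(y)-S^*(y')$ gives $p=(I-P)(y-y')$ and $Y\le\|y-y'\|$. Hence $V\le(\frac{13}9+\frac12)\|y-y'\|^2\le2\|y-y'\|^2$.

For part 1, subtract the fixed point. The difference obeys (4) with $a=n\mathcal Au$, where

$$
u:=\mathcal A^\top w=A^\top\bar w+e,\qquad e:=\mathcal A^\top w_\perp,\qquad\|e\|\le\Lambda+Z .
$$

Write $\alpha=\|p-u\|$ and $\alpha_+=\|p^+-u\|$.

*Averages.* We have $\bar s=Au$, $\bar\lambda^+=\bar w-\bar s/4$ and $\bar z^++\bar s/4=(1-\theta)\bar z+\theta^2\bar w$. Square the last identity, and use convexity and $A^\top\bar z^+=p^+-(1-\theta)p$:

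$$
4\|\bar z^+\|^2\le4(1-\theta)\|\bar z\|^2+4\theta^3\|\bar w\|^2-2\langle u,p^+-(1-\theta)p\rangle-\tfrac14\|\bar s\|^2 .
$$

Also $4\theta^2\|\bar w\|^2\le\frac49\|u-e\|^2\le\|u\|^2+\|e\|^2$. Adding $\|p^+\|^2$ and completing squares gives

$$
V_0^+\le(1-\theta)V_0+\alpha_+^2-(1-\theta)\alpha^2+\theta\|e\|^2-\tfrac14\|\bar s\|^2 .
$$

Since $p^+-u=-e-A^\top\bar s/4$, we have $\frac14\|\bar s\|^2\ge2\alpha_+^2-4\|e\|^2$. Therefore

$$
V_0^+\le(1-\theta)V_0-\alpha_+^2-\tfrac23\alpha^2+10\Lambda^2+10Z^2. \tag{7}
$$

*Disagreement.* The updates give

$$
\begin{aligned}
s_\perp&=(M-J)\big[(c+n\mathcal Ap)_\perp+n\mathcal A(u-p)\big],\\
c^++n\mathcal Ap^+&=s+n\mathcal A(p^+-u),\\
\lambda_\perp^+&=(M-J)w_\perp-s_\perp/4 .
\end{aligned}
$$

By Lemma 1, $\|s_\perp\|\le nA_{\max}(Y+\alpha)/(40h)$. With $\Sigma^2=\Lambda^2+Z^2+Y^2+\alpha^2$, it follows that

$$
\Lambda^+\le\tfrac1{40}(\Lambda+Z+Y+\alpha)\le\tfrac1{20}\Sigma,\qquad Z^+\le\Lambda^++\Lambda,\qquad Y^+\le\tfrac1{20}\Sigma+\alpha_+ .
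$$

Thus

$$
72(\Lambda^+)^2+18(Z^+)^2+\tfrac12(Y^+)^2\le\tfrac{109}{400}\Sigma^2+36\Lambda^2+\alpha_+^2 .
$$

Add (7) and use $109/400\le1/3$ to obtain

$$
V^+\le(1-\theta)V_0+48\Lambda^2+12Z^2+\tfrac13Y^2\le(1-\theta)V. \qquad\blacksquare
$$

## C PROOF OF THEOREM 1

Assume $N_0\ge N\ge27\kappa_A$, and put $\rho=(1-\theta)^N\le e^{-9}$ and $\rho_0=(1-\theta)^{N_0}\le\rho$.

The *reference run* performs epochs $0,\dots,T$, using $(B,N)$ for every $j\ge1$. It is independent of $\hat\jmath$, and we couple it to agree with the actual run before epoch $\hat\jmath$. In the reference run, set $y^{-1}=x^{\rm in}$, $y^j=x^j-g^j$, and

$$
\nu_j=g^j-\nabla f(x^j),\qquad\delta_j=\|x^{j+1}-x^j\|,\qquad r_j=\|x^j-\operatorname{proj}(x^j-\nabla f(x^j))\| .
$$

Let $\epsilon_j=|S-S^*(y^j)|$ at the end of the call with input $y^j$. Define

$$
\mathsf G=\sum_{j=0}^Tr_j^2,\quad\mathsf D=\sum_{j=0}^T\delta_j^2,\quad\mathsf E=\sum_{j=-1}^T\epsilon_j^2,\quad\mathsf N=\sum_{j=0}^T\|\nu_j\|^2,\quad\mathsf N_\parallel=\sum_{j=0}^T\|P\nu_j\|^2,
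$$

and $\Xi=\Delta+\rho_0E_0+\mathsf N_\parallel+\rho\mathsf N$.

**Lemma 3.** *For arbitrary vectors $g^j$, we have $\mathsf G+\mathsf D+\mathsf E\le C_1\Xi$, where $C_1$ is universal.*

*Proof.* Put $\tilde x^j=\operatorname{proj}x^j$ and $G_j=P\nabla f(\tilde x^j)$. Lemma 2(3) gives $\|x^{j+1}-\operatorname{proj}y^j\|\le\epsilon_j$. Hence $\|x^j-\tilde x^j\|\le\epsilon_{j-1}$, and

$$
\delta_j\le r_j+\|P\nu_j\|+\epsilon_j,\qquad r_j^2=\|P\nabla f(x^j)\|^2+\|x^j-\tilde x^j\|^2\le2\|G_j\|^2+3\epsilon_{j-1}^2. \tag{8}
$$

Also $\tilde x^{j+1}=\tilde x^j-G_j-\eta_j$, where $\eta_j\in\ker A$ and $\|\eta_j\|\le\|P\nu_j\|+\epsilon_{j-1}+\epsilon_j$. Smoothness yields

$$
\|G_j\|^2\le2\big(f(\tilde x^j)-f(\tilde x^{j+1})\big)+\|\eta_j\|^2 .
$$

Smoothness on $\mathcal X$ also gives $\|P\nabla f(\operatorname{proj}x^{\rm in})\|^2\le2\Delta$, so $f(\tilde x^0)-f_*\le2\Delta+\epsilon_{-1}^2$. Summing over $j$ and using (8),

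$$
\mathsf G\le8\Delta+6\mathsf N_\parallel+19\mathsf E,\qquad\mathsf D\le24\Delta+21\mathsf N_\parallel+60\mathsf E. \tag{9}
$$

For $j\ge1$, Lemma 2 gives $\epsilon_j\le\sqrt\rho\,(\epsilon_{j-1}+2\|y^j-y^{j-1}\|)$. Since $\|y^j-y^{j-1}\|\le2\delta_{j-1}+\|\nu_j\|+\|\nu_{j-1}\|$, Cauchy–Schwarz gives

$$
\epsilon_j^2\le25\rho\big(\epsilon_{j-1}^2+\delta_{j-1}^2+\|\nu_j\|^2+\|\nu_{j-1}\|^2\big). \tag{10}
$$

For the first two calls, $\epsilon_{-1}^2\le3\rho_0E_0$ and

$$
\|y^0-y^{-1}\|\le2\operatorname{dist}(x^{\rm in},\mathcal X)+2\epsilon_{-1}+\|\nabla f(x^{\rm in})\|+\|\nu_0\|,
$$

so $\epsilon_0^2\lesssim\rho_0(E_0+\|\nu_0\|^2)$. Sum (10) and insert (9):

$$
\mathsf E\le\epsilon_{-1}^2+\epsilon_0^2+25\rho\,(61\mathsf E+24\Delta+21\mathsf N_\parallel+2\mathsf N).
$$

As $25\cdot61\,e^{-9}<1/2$, this gives $\mathsf E\lesssim\Xi$. Now apply (9). ∎

**Lemma 4.** *If the last epoch uses the mean of $B_0$ fresh samples, then*

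$$
\mathbb E\mathcal R(\hat x,\hat\lambda)\lesssim\frac{\mathbb E\Xi}T+\frac{\sigma^2}{B_0},\qquad\mathbb E\operatorname{dist}(\hat x,\mathcal X)^2\lesssim\rho_0\Big(\frac{\mathbb E[\Xi+\mathsf N]}T+\frac{\sigma^2}{B_0}\Big).
$$

*Proof.* At the end of epoch $j$ we have $x^{j+1}=x^j-g^j-\mathcal A^\top\lambda$. Therefore

$$
\nabla f(x^{j+1})+A^\top\bar\lambda=\big(\nabla f(x^{j+1})-g^j\big)+(x^j-x^{j+1})+(A^\top\bar\lambda-\mathcal A^\top\lambda).
$$

This vector has norm at most $2\delta_j+\|\nu_j\|+\epsilon_j$, and $\operatorname{dist}(x^{j+1},\mathcal X)\le\epsilon_j$. By (8),

$$
\mathcal R(x^{j+1},\bar\lambda)\lesssim r_j^2+\|\nu_j\|^2+\epsilon_j^2. \tag{11}
$$

The same holds for the actual last epoch, with its own errors $\hat\nu$ and $\hat\epsilon$. These satisfy $\mathbb E\|\hat\nu\|^2\le\sigma^2/B_0$ and, as in (10),

$$
\hat\epsilon^2\le25\rho_0\big(\epsilon_{\hat\jmath-1}^2+\delta_{\hat\jmath-1}^2+\|\hat\nu\|^2+\|\nu_{\hat\jmath-1}\|^2\big).
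$$

Average over $\hat\jmath$, and use Lemma 3 and $\rho_0\mathsf N\le\Xi$. ∎

For mini-batch means, the sample errors are martingale differences. Lemma 4 then gives

$$
\mathbb E\mathcal R\lesssim\frac{\Delta+\rho_0E_0}T+\frac{\sigma_\parallel^2+\rho\sigma^2}B+\frac{\sigma^2}{B_0},\qquad\mathbb E\operatorname{dist}(\hat x,\mathcal X)^2\lesssim\rho_0(\Delta+E_0+\sigma^2). \tag{12}
$$

*Proof of Theorem 1.* The condition on $K$ ensures $N_0\ge N$, $B\ge15\tau N$ and $T\ge1$. The three long projections and the two large batches take at most $5K/8$ rounds. The other epochs take at most $2BT\le K/4$ rounds.

The parameters satisfy $\rho\sigma^2\le e^{-9\ell}\sigma^2\le\sigma_\parallel^2$, $\rho_0\le e^{-K/(720\kappa_A\tau)}$ and $B_0\ge K/16$. They also satisfy

$$
\frac\Delta T\le\frac{16B\Delta}K\lesssim\frac{\kappa_A\tau\ell\Delta}K+\sigma_\parallel\sqrt{\frac\Delta K},\qquad\frac{\sigma_\parallel^2}B\le\frac{\sigma^2}{B_0}+\sigma_\parallel\sqrt{\frac\Delta K}.
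$$

Substituting in (12) proves (5) and (6). ∎

## D PROOF OF THEOREM 2

Splitting a hard function along a path follows Sun & Hong (2019). Dividing the constraint between distant nodes follows Yarmoshik et al. (2025). Hiding the objective by a random rotation follows Woodworth & Srebro (2016) and Carmon et al. (2020). To remove the span condition, we also rotate every link of the constraint independently. Auxiliary symbols such as $N$, $T$ and $p$ are local to this appendix.

### D.1 Reduction to two alternating nodes

Label the nodes so that the distance from node 1 to node 2 is $D$. Every other node receives the known data $d_i=1$, $f_i=0$, $A_i=0$, $b_i=0$.

Cut the run into $\lceil K/D\rceil$ windows of at most $D$ rounds. Within a window, no answer received by node 1 can influence a call of node 2. We may therefore simulate each window by making all calls of node 2 first and then all calls of node 1. The algorithm becomes a single adaptive sequence of calls that switches between the two nodes fewer than $2\lceil K/D\rceil$ times.

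### D.2 Hidden directions

Let $N$ be odd. Take *sites* $0,\dots,2N$, each a copy of $\mathbb R^p$. *Link* $s$ is a Haar orthogonal matrix $O_s$ from site $s-1$ to site $s$. The primal block $u_k$, for $0\le k\le N$, lives at site $2k$. This block and its adjacent links belong to node 1 if $k$ is even, and to node 2 otherwise.

Constraint row $k\ge1$ will be a known combination of $O_{2k-1}u_{k-1}$ and $O_{2k}^\top u_k$. A product by a node can thus be answered with one *call* to each of its links, where a call returns $O_sv$ or $O_s^\top v$.

Let $U=[w_1,\dots,w_T]$ be a uniformly random orthonormal frame. The frame and the links are independent. Put $w_k^{(s)}=O_s\cdots O_1w_k$, and list these vectors in the order

$$
w_1^{(0)},\dots,w_1^{(2N)},\quad w_2^{(2N)},\dots,w_2^{(0)},\quad w_3^{(0)},\dots
$$

The first entry with index $k$ is the *birth* of $w_k$. Its *trigger* is a gradient call by the owner of that end site. The trigger of any other entry is a call to the link joining its site to the site of the preceding entry.

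In an *auxiliary run*, gradient answers depend only on the query and on entries already disclosed, and link answers are exact. Each call is handled in two steps:

1. If the call triggers the first undisclosed entry, that one entry is disclosed and recorded at its site.
2. The call is answered, and its query and answer are recorded at their sites.

When the algorithm stops, its output blocks are recorded. The remaining entries are then disclosed and recorded in order. The budgets give a bound $q$, independent of $p$, on the number of vectors recorded at any site.

**Lemma 5.** *Let $p>q$. For any entry, let $\varpi$ be the squared norm of its projection onto the span of the vectors recorded at its site before its disclosure. Then $\mathbb E\varpi\le(2N+1)q/(p-q)$.*

*Proof.* Include the seed in the history. Regard each disclosure other than a birth as one more link call, made at the preceding entry.

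Given the history and all links, a newborn vector is uniform on the unit sphere orthogonal to the earlier directions at its site. Those directions are already disclosed. A birth therefore carries no information about the links, and it has $\mathbb E\varpi\le q/(p-q)$.

By Haar invariance and induction over calls, the links are independent given the history. Each is uniform among the orthogonal matrices consistent with its calls.

Now let $w$ be the last disclosed entry, with value $\varpi'$, and let $Ow$ be the next, where $O$ is a link or its transpose. Let $\mathcal S$ be the subspace on which earlier calls determine $O$. This link has not been called since $w$ was disclosed, because such a call would have been a trigger. So $\mathcal S$ is spanned by vectors recorded before $w$, and the projection $w'$ of $w$ onto $\mathcal S$ has $\|w'\|^2\le\varpi'$. Given the history,

$$
Ow=Ow'+\|w-w'\|\,\zeta,
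$$

where $Ow'$ is known and $\zeta$ is uniform on the unit sphere of $(O\mathcal S)^\perp$. That space has dimension at least $p-q$, and $\zeta$ has mean zero. Hence $\mathbb E[\varpi\mid\text{history}]\le\varpi'+q/(p-q)$. Each entry is at most $2N$ steps after a birth. ∎

Links $2k-1$ and $2k$ have different owners. Passing them in succession during the run therefore requires a switch between the nodes, and a new product.

### D.3 Proof of part (a)

**The chain.** Let $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-r^2/2}dr$. On $\mathbb R^T$, define $F=\sum_{k=1}^TF_k$ by

$$
F_1(v)=-\Phi(v_1),\qquad F_k(v)=\Psi(-v_{k-1})\Phi(-v_k)-\Psi(v_{k-1})\Phi(v_k)\quad(k\ge2).
$$

Carmon et al. (2020, Lemmas 1–3) prove the following facts.

- $\Psi$, $\Phi$ and their first two derivatives are bounded.
- $F(0)-\inf F\le12T$ and $\|\nabla F\|\le23\sqrt T$.
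- If $|v_T|<1$, then some $j$ has $|v_j|<1$ and $|\partial_jF(v)|>1$.

As they do, put $R_0=230\sqrt T$, $\chi(u)=(1+\|u\|^2/R_0^2)^{-1/2}$, $\varrho(u)=\chi(u)u$, and $\hat F(u)=F(U^\top\varrho(u))+\|u\|^2/10$. We recall their argument that

$$
|\langle w_T,\varrho(u)\rangle|<1\quad\Longrightarrow\quad\|\nabla\hat F(u)\|>1/2. \tag{13}
$$

We have $\nabla\hat F=\chi(I-\varrho\varrho^\top/R_0^2)U\nabla F+u/5$. If $\|u\|\ge R_0/2$, its norm is at least $(1-2/\sqrt5)R_0/10>1/2$. Otherwise $\chi\ge2/\sqrt5$, and the index $j$ above gives $|\langle w_j,\nabla\hat F\rangle|\ge2/\sqrt5-1/20-\sqrt5/10>1/2$.

**The constraint.** Let $N$ be the largest odd integer not exceeding $\max\{1,\kappa/3\}$, so that $N\ge\kappa/9$. Put $\omega_0=\omega_N=N^{-1/2}$ and $\omega_k=1$ otherwise. With all $b_i=0$, impose

$$
\omega_{k-1}O_{2k-1}u_{k-1}-\omega_kO_{2k}^\top u_k=0,\qquad k=1,\dots,N .
$$

Orthogonal changes of coordinates turn the nonzero columns of $A$ into $H\otimes I_p$, where

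$$
\|H^\top v\|^2=\frac{v_1^2+v_N^2}N+\sum_{k<N}(v_{k+1}-v_k)^2\le4\|v\|^2 .
$$

Cauchy–Schwarz gives $v_k^2\le2N\|H^\top v\|^2$ for each $k$. Thus $\kappa_A\le3N$, and $\kappa_A=1$ when $N=1$. In either case $\kappa_A\le\kappa$. Scale $A$ so that $\sigma_A\ge L$.

Feasibility means $u_k=(\omega_0/\omega_k)O_{2k}\cdots O_1u_0$. In particular, $\sum_k\|u_k\|^2\le3\|u_0\|^2$ on $\mathcal X$.

**The objective.** With $U'=O_{2N}\cdots O_1U$, set

$$
f_1=\sum_{k\text{ odd}}F_k\big(U^\top\varrho(u_0)\big)+\frac{\|u_0\|^2}{10},\qquad f_2=\sum_{k\text{ even}}F_k\big(U'^\top\varrho(u_N)\big).
$$

The terms of one parity use disjoint coordinates, so their sum has Hessian norm $O(1)$ and gradient norm $O(\sqrt T)$. The map $\varrho$ is 1-Lipschitz, and its Jacobian is $O(1/R_0)$-Lipschitz. Hence $f_1$ and $f_2$ are $L_0$-smooth for a universal $L_0\ge1$. On $\mathcal X$ we have $f=\hat F(u_0)$, and therefore

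$$
\|P\nabla f(x)\|^2\ge\tfrac13\|\nabla\hat F(u_0)\|^2\qquad(x\in\mathcal X). \tag{14}
$$

**The last direction stays hidden.** Choose

$$
T=1+\min\Big\{2K_f,\ \lfloor2K_A/N\rfloor+1,\ \big\lceil2\lceil K/D\rceil/N\big\rceil\Big\}\lesssim1+\min\Big\{K_f,\frac{K_A}\kappa,\frac K{\kappa D}\Big\}.
$$

In the auxiliary run, answer gradient calls after deleting every $F_k$ whose $w_k$ is unborn. These answers use only disclosed vectors. The birth of $w_T$ requires $T$ gradient calls, $N(T-1)$ products and $N(T-1)$ switches. By the choice of $T$, it does not occur before the algorithm stops.

The auxiliary output $\hat x$ is thus a function of the seed, the links and $w_1,\dots,w_{T-1}$. If $u$ is block $0$ of $\operatorname{proj}\hat x$, then

$$
\mathbb E\langle w_T,\varrho(u)\rangle^2\le R_0^2/(p-T+1).
$$

Take $p$ large. By Lemma 5, Markov's inequality and a union bound, the following event has probability at least $1/2$: $|\langle w_T,\varrho(u)\rangle|<1$, and every entry has $\varpi\le1/(4R_0^2)$.

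On this event the auxiliary and true runs coincide. To see this, suppose $F_k$ is deleted in a call at a point $u'$ of end site $s$. Then $k\ge2$ and $w_{k-1}^{(s)}$ is still undisclosed, since otherwise this call would have triggered the birth of $w_k$. So $u'$ is recorded before $w_{k-1}^{(s)}$, and $|\langle w_{k-1}^{(s)},\varrho(u')\rangle|\le1/2$. The gradient of the deleted term is then zero, and the answer is the true one.

By (13) and (14), the true output therefore has $\|P\nabla f(\operatorname{proj}\hat x)\|^2\ge1/12$ with probability at least $1/2$.

**Scaling.** Replace $f$ by $(L\gamma^2/L_0)f(\cdot/\gamma)$, where $\gamma^2=L_0\Delta/(12TL)$. This function is $L$-smooth and has initial gap at most $\Delta$. Also $E_0=\|\nabla f(0)\|^2=eL^2\gamma^2/L_0^2\le L\Delta$. For every pair $(x,\lambda)$,

$$
\|P\nabla f(\operatorname{proj}x)\|\le\|\nabla f(x)+A^\top\lambda\|+L\operatorname{dist}(x,\mathcal X)\le\sqrt{2\mathcal R(x,\lambda)} .
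$$

Hence $\mathbb E\mathcal R\ge L^2\gamma^2/(48L_0^2)=L\Delta/(576L_0T)$. ∎

### D.4 Proof of part (b)

Arjevani et al. (2023, Theorem 3) give universal $c_1,c_2>0$ with the following property. For $\varepsilon^2\le c_1L\Delta$, there are a distribution over $L$-smooth functions $F$ with $F(0)-\inf F\le\Delta$, and an unbiased oracle of variance at most $\sigma^2$, on which every randomized algorithm needs at least $c_2L\Delta\sigma^2/\varepsilon^4$ queries to reach $\mathbb E\|\nabla F\|\le\varepsilon$.

Give node 1 the variables $(u,v)$, the objective $F(u)$ and the scalar constraint $Lv=0$. Give the other nodes zero data. Then $\kappa_A=1$, $E_0\le2L\Delta$ and $\mathcal R\ge\|\nabla F(u)\|^2$. Count the output as one more query, take

$$
\varepsilon^2=\min\big\{c_1L\Delta,\ \sigma\sqrt{c_2L\Delta/(3K_f)}\big\},
$$

and apply Jensen's inequality. ∎

### D.5 Proof of part (c)

Put $a=(\kappa-1)/(\kappa+1)\ge e^{-3/\kappa}$, $k_0=2\lceil K/D\rceil$, $N=2k_0-1$ and $T=1$. Take $f=0$ and the constraints

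$$
u_0=w_1,\qquad O_{2k}^\top u_k-aO_{2k-1}u_{k-1}=0\quad(1\le k\le N),
$$

with the right-hand side held by node 1. The singular values lie in $[1-a,1+a]$, so $\kappa_A\le\kappa$. Feasibility forces $u_k=a^kw_1^{(2k)}$. With $d_0^2=\sum_{k=0}^Na^{2k}\ge1$ and $A_{\max}\ge1$, we have $E_0\le2L^2d_0^2$.

Disclose $w_1^{(0)}$ at the start. The auxiliary run is then the true run. Reaching site $2k$ requires $k$ switches, so the entries at sites $2k$ with $k\ge k_0$ are disclosed only after the output is recorded. For large $p$, Lemma 5 gives

$$
\mathbb E\operatorname{dist}(\hat x,\mathcal X)^2\ge\frac12\sum_{k=k_0}^Na^{2k}\ge\frac14a^{2k_0}d_0^2\ge\frac{e^{-6}}4e^{-12K/(\kappa D)}d_0^2 .
$$

Scale $b$ so that $2L^2d_0^2=E$. Then scale $(A,b)$ jointly so that $\sigma_A\ge L$. ∎

## E PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** The pair $(x^{\rm in},0)$ has $\mathcal R\le E_0$ and is reported for $4B$ rounds. Each later pair is reported for $2B$ rounds. If $K>4B$, sum (11) with $T=\lceil K/B\rceil$ and apply Lemma 3. The average of $\mathbb E\mathcal R$ is then $\lesssim BD_1/K+\sigma^2/B$. This bound is immediate if $K\le4B$. Substitute the value of $B$ and use $R\le\max\{1,A_0^2/L^2\}\mathcal R$ in the original units. ∎

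**Proof of Corollary 2.** For a large universal $C'$, apply (12) with

$$
T=\lceil C'\Delta/\varepsilon^2\rceil,\qquad B=B_0=\lceil1+C'\sigma^2/\varepsilon^2\rceil,\qquad N=N_0=\lceil27\kappa_A\rceil .
$$

The three counts are $O(TB)$, $O(TN)$ and $O(\tau TN)$. ∎

**Proof of Corollary 3.** Take $\sigma_\parallel=\sigma$. Under the stated conditions, the term $\sigma^2/K$ and the transient in (5) are dominated by the other two terms.

For (i), sum along a shortest-path in-tree and broadcast along a shortest-path out-tree. This applies $J$ in $2D$ rounds. Lemma 1 then holds with $M=J$ and $\tau=D$, and hence so does Theorem 1. Theorem 2(a,b) with $K_f=K$ and $K_A=2K$ gives the matching lower bound.

For (ii), the upper bound follows from $\tau\le3\bar\tau$. By (i), it remains to find an admissible network whose diameter lies between $\bar\tau/16$ and $\bar\tau$. We use a layered version of the winning-streak chain (Levin & Peres, 2017).

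Put $a=\beta^2$ and $H=\lfloor\bar\tau/8\rfloor$. Define a probability vector by $\mu_j=(1-a)a^j$ for $0\le j<H$ and $\mu_H=a^H$. Since $\ln(1/\beta)\le2(1-\beta)$, we have $a^H\ge(n\varkappa)^{-1/2}$, so every $\mu_j\ge4/(n\varkappa)$. As $H+1\le n/2$, there are layer sizes with

$$
\lceil n\mu_j/2\rceil\le n_j\le\lceil n\mu_j\rceil,\qquad\sum_jn_j=n .
$$

Each node of layer $j$ spreads a fraction $a$ of its mass evenly over layer $j^+=\min\{j+1,H\}$, and the rest evenly over layer $0$. This network is strongly connected, with diameter $H$ or $H+1$. The Perron weight of a node in layer $j$ is

$$
\mu_j/n_j\in\big[(n+1/\mu_j)^{-1},\ 2/n\big].
$$

Hence $\kappa_\pi\le2+\varkappa/2\le\varkappa$.

Finally, let $\varphi$ have $\pi$-mean zero and layer means $\varphi_j$. Then $W^\top\varphi$ equals $a\varphi_{j^+}+(1-a)\varphi_0$ on layer $j$. Therefore

$$
\operatorname{Var}_\pi(W^\top\varphi)\le a^2\sum_j\mu_j\varphi_{j^+}^2=a\sum_{j\ge1}\mu_j\varphi_j^2\le a\operatorname{Var}_\pi(\varphi).
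$$

This says that $\beta_\pi\le\beta$. ∎

**Proof of Corollary 4.** Keep the parameters of Theorem 1, except that

$$
B=\min\big\{B_0,\ \lceil15\tau N+(\sigma^2K/(L\Delta))^{1/3}\rceil\big\},\qquad T=\lfloor K/(8B)\rfloor .
$$

Put $a=\min\{1,\max\{1/T,8C_1/B\}\}$. In all epochs except the first and the last, use

$$
g^j=\hat g_j(x^j)+(1-a)\big(g^{j-1}-\hat g_j(x^{j-1})\big),
$$

where $\hat g_j$ is the mean gradient over one fresh batch of size $B$. These epochs take at most $3BT\le3K/8$ rounds, so the budget is met. The reference run uses this estimator for all $j\ge1$. Its second moments are finite by induction.

Suppose $a<1$. Splitting the conditionally centered new error into a sample error and a difference error gives

$$
\mathbb E\|\nu_j\|^2\le(1-a)\mathbb E\|\nu_{j-1}\|^2+\frac{2a^2\sigma^2}B+\frac{2\,\mathbb E\delta_{j-1}^2}B .
$$

Sum over $j$. Lemma 3 gives $\mathsf D\le C_1(\Delta+\rho_0E_0+2\mathsf N)$, and $2C_1/B\le a/4$. Hence

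$$
\mathbb E\mathsf N\le\frac{2\sigma^2}{aB_0}+\frac{4a\sigma^2T}B+\frac{\Delta+\rho_0E_0}2 .
$$

Since $1/T\le a\le1/T+8C_1/B$ and $TB\ge K/16$, Lemma 4 yields

$$
\mathbb E\mathcal R\lesssim\frac{B\Delta}K+\frac{\sigma^2}{B^2}+\frac{\sigma^2}K+\rho_0E_0 .
$$

If $a=1$, then $T=1$ or $B\le8C_1$, and the same bound follows from (12). Substituting the value of $B$ completes the proof. ∎
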